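# BIC can be inconsistent for heavy-tailed BEKK-GARCH models: a sharp penalty condition for the Efficient Determination Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study penalized likelihood order estimation for Gaussian BEKK-GARCH models, with compact parameter sets, a uniformly positive definite intercept and a known bound on the order. In dimension eight, with at least nine terms per lag, we construct a strictly stationary, very heavy-tailed process for which BIC overestimates the order with probability tending to one. In that setting, a deterministic penalty $c_n$ per parameter is consistent for all stationary processes with a moment of positive order if and only if $c_n/\log n\to\infty$ and $c_n/n\to0$. The condition is sufficient in every dimension. A data-driven penalty is strongly consistent under a logarithmic moment alone.

## 1. Introduction

Order identification by penalized likelihood goes back to Akaike [1] and Schwarz [21]. Hannan and Quinn [10] found that a penalty of order $\log\log n$ suffices for autoregressions. The Efficient Determination Criterion (EDC) of Zhao, Dorea and Gonçalves [24] leaves the penalty $c_n$ free.

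Resende and Dorea [20] carried the EDC over to partially nested classes, and in particular to the BEKK-GARCH models of Engle and Kroner [6]. Their theorem gives strong consistency when $c_n/\log\log n\to\infty$ and $c_n/n\to0$, a range that includes BIC. It assumes covariance stationarity, identifiability and sixteen moments. They asked whether the moment condition and the penalty can be reduced.

Later work has supported the reliability of BIC. Bardet, Kamila and Kengne [3] and Kengne [13] treat identifiable scalar causal models with four or slightly more moments. Identifiability is dispensed with by Gassiat and van Handel [8] for mixtures, and by Mendes [16] for dependent regressions. Chen, Lin and Zhu [5] analyse a modified criterion for a robust estimator of BEKK-ARCH models. In scalar GARCH estimation, strict stationarity can replace all moment conditions on the observations [7]. One may therefore hope that they are also unnecessary for BEKK order estimation, although the score can then have infinite variance [2].

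We show that this hope is false. For a correctly specified, geometrically mixing Gaussian BEKK process with a finite moment of small order $p$, one superfluous lag can raise the maximized log-likelihood by a multiple of $p^{-1}\log n$. Our example has dimension eight and uses nine terms per lag. We also prove an upper bound of the same order, valid in every dimension. Together these results determine which deterministic penalties are consistent throughout the class containing the example. The upper bound also yields a penalty that adapts to the tails.

Section 2 sets up the problem and gives the consistency theorem. Section 3 contains the counterexample and the resulting characterization. The theorems are proved in the appendices.

## 2. General framework

Fix $m,N\ge1$ and $0<\epsilon_0\le1/10$. Let $k=(k_1,k_2)$ be a pair of nonnegative integers. A parameter $\theta$ consists of a symmetric matrix $C$ and matrices $A_{ls}$ ($l\le k_2$) and $B_{ls}$ ($l\le k_1$), $1\le s\le N$, all of size $m\times m$. Put $\mathcal A_l(Y)=\sum_sA_{ls}YA_{ls}'$ and $\mathcal B_l(Y)=\sum_sB_{ls}YB_{ls}'$. The BEKK recursion is

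$$H_t=C+\sum_{l=1}^{k_2}\mathcal A_l(X_{t-l}X_{t-l}')+\sum_{l=1}^{k_1}\mathcal B_l(H_{t-l}).\tag{1}$$

Let $\Theta_k$ be the set of parameters such that $C\succeq\epsilon_0I$, all entries are bounded in modulus by $1/\epsilon_0$, and $\sum_l\mathcal B_l$ has spectral radius at most $1-\epsilon_0$. These sets are compact. They are nested for the coordinatewise order, by padding with zeros. Their dimension is

$$\gamma(k)=m(m+1)/2+Nm^2(k_1+k_2).$$

**Definition 1.** A *stationary BEKK process* is a strictly stationary ergodic sequence $(X_t,H_t)$, adapted to a filtration $(\mathcal F_t)$, such that:

- $H_t$ is $\mathcal F_{t-1}$-measurable and $X_t\mid\mathcal F_{t-1}\sim\mathcal N(0,H_t)$;
- $E\log^+|X_t|<\infty$;
- (1) holds almost surely for a parameter in some $\Theta_k$.

Any such parameter is called *true*. The process has *order* $r$ if $\Theta_k$ contains a true parameter exactly when $k\ge r$.

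Let $H_t(\theta)$ solve (1) with $X_t$ and $H_t(\theta)$ set to zero for $t\le0$. With $\varphi(\cdot;H)$ the $\mathcal N(0,H)$ density, put

$$\ell_n(\theta)=\sum_{t=1}^n\log\varphi(X_t;H_t(\theta)),\qquad \hat\ell_n(k)=\max_{\Theta_k}\ell_n .$$

**Definition 2.** Given a bound $K\ge r$ and a penalty $c_n>0$, the EDC estimator is

$$\hat r_n=\operatorname*{argmin}_{k\le K}\{-\hat\ell_n(k)+c_n\gamma(k)\}.$$

Ties are broken by any fixed rule. BIC corresponds to $c_n=\frac12\log n$.

**Theorem 1.** *Let $X$ be a stationary BEKK process of order $r\le K$, and let $G_n=n+\sum_{t\le n}|X_t|^2$. For each $k\ge r$, almost surely for all large $n$,*

$$\hat\ell_n(k)-\hat\ell_n(r)\le9\gamma(k)\log G_n .$$

*Moreover $\hat r_n\to r$ almost surely for every penalty, possibly random, that satisfies $c_n/n\to0$ and $\liminf c_n/\log G_n>9\gamma(K)$ almost surely.*

**Corollary 1.** *Under the same hypotheses, the penalty $c_n=10\gamma(K)\log G_n$ is strongly consistent. If $E|X_t|^p<\infty$ for some $0<p\le2$, so is every penalty with $c_n/n\to0$ and $\liminf c_n/\log n>18\gamma(K)/p$.*

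Indeed, the logarithmic moment gives $\log G_n=o(n)$. A moment of order $p$ gives $G_n^{p/2}\le n^{p/2}+\sum_{t\le n}|X_t|^p=O(n)$ almost surely.

No identifiability or information condition is used. This matters because $H_t(\theta)$ is quadratic in each $A_{ls}$, so the score for a superfluous matrix vanishes at zero.

The proof combines a net with a Hellinger martingale, a standard device (see [23]). Penalties that grow with the logarithm of the observed sum of squares are familiar from stochastic regression [15, 19]. The next section shows that a bound of this size cannot be avoided.

## 3. BEKK-GARCH order estimation

Take $m=8$ and $N\ge9$. Number the coordinates $0,\dots,7$, and put

$$S=\{0,\dots,4\},\qquad J=\{1,\dots,4\},\qquad Q=\{5,6\}.$$

Let all $\eta_{i,t}$ and $\xi_{i,t}$ be independent standard normal variables. Set $\varrho=0.99$ and

$$\zeta_{0,t}=\eta_{0,t},\qquad\zeta_{i,t}=\varrho\,\eta_{0,t}+\sqrt{1-\varrho^2}\,\eta_{i,t}\quad(i\in J).$$

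The correlation matrix $\mathsf P$ of $\zeta_t$ is positive definite. For small $\mu>0$ let $h_{i,t}=a_i\zeta_{i,t}$, where $a_0=a$ and $a_i=b$ for $i\in J$. The numbers $a,b\in(1,2)$ are chosen so that

$$E\log|h_{0,t}|=-\mu,\qquad E\log|h_{i,t}|=-\mu/100\quad(i\in J).$$

Consider the stationary solution of

$$\begin{aligned}
X_{i,t}&=h_{i,t}X_{i,t-1}+\xi_{i,t},&\sigma_{i,t}^2&=1+a_i^2X_{i,t-1}^2&&(i\in S),\\
X_{q,t}&=\sigma_{q,t}\xi_{q,t},&\sigma_{q,t}^2&=1+\textstyle\sum_{i\in J}\sigma_{i,t-1}^2&&(q\in Q),\\
X_{7,t}&=\sigma_{7,t}\xi_{7,t},&\sigma_{7,t}^2&=1+\tfrac14X_{7,t-1}^2+\tfrac14\sigma_{7,t-1}^2 .
\end{aligned}\tag{2}$$

The first line is the stochastic recurrence form of a BEKK-ARCH model [18]. The conditional covariance $H_t$ is block diagonal, with diagonal entries $\sigma_{i,t}^2$. Its $S$-block is $I+(a_ia_j\mathsf P_{ij}X_{i,t-1}X_{j,t-1})_{i,j}$.

Thus (1) holds with $k=(1,1)$, $C=I$, six nonzero diagonal matrices $A_{1s}$, and nine nonzero matrices $B_{1s}$. The latter are $e_qe_i'$ for $q\in Q$, $i\in J$, and $\frac12e_7e_7'$. This parameter is interior to $\Theta_{(1,1)}$. Since $\sigma_{7,t}$ depends on infinitely many lags, Lemma 1 below shows that the order is $(1,1)$.

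**Theorem 2.** *Let $m=8$ and $N\ge9$. There are $c,p_0>0$, depending only on $N$ and $\epsilon_0$, with the following property. For each $0<p<p_0$, one can choose $\mu$ so that (2) is a geometrically $\beta$-mixing stationary BEKK process of order $(1,1)$, $E|X_t|^p<\infty$, and*

$$P\Big(\hat\ell_n(1,2)-\hat\ell_n(1,1)\ge\frac cp\log n\Big)\to1 .$$

**Corollary 2.** *Let $m=8$, $N\ge9$ and $K\ge(1,2)$. For small $p$, BIC overestimates the order of this process with probability tending to one. For a deterministic penalty, the following are equivalent:*

1. *$\hat r_n$ is strongly consistent for every stationary BEKK process of order at most $K$ that has a moment of positive order;*
2. *$\hat r_n$ is weakly consistent for every such process;*
3. *$c_n/\log n\to\infty$ and $c_n/n\to0$.*

*Proof.* Corollary 1 shows that 3 implies 1, and 1 implies 2.

Suppose $c_n\le M\log n$ along a subsequence, and take $p$ with $c/p>64NM$. Along that subsequence the criterion prefers $(1,2)$ to $(1,1)$ with probability tending to one. For BIC this holds along the full sequence, and Lemma 1 excludes the orders $k\not\ge(1,1)$.

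Suppose instead that $c_n\ge\delta n$ along a subsequence. Take the process of order $(0,1)$ with $H_t=I+\varepsilon X_{t-1}X_{t-1}'$. Compare with the parameter $C=I$ of order $(0,0)$. Lemma 3 and the ergodic theorem give

$$\limsup\frac{\hat\ell_n(0,1)-\hat\ell_n(0,0)}n\le\tfrac12E\operatorname{tr}(H_t-I),$$

which is less than $\delta$ for small $\varepsilon$. So the order is missed along the subsequence. ∎

Corollary 1 and Theorem 2 also show that, in this setting, the smallest multiple of $\log n$ that works for all processes with $p$ moments is of exact order $1/p$ as $p\to0$.

We describe the mechanism behind Theorem 2. Write $U_t=X_{0,t}$, $V_t=(X_{i,t})_{i\in J}$ and $\langle v\rangle=(5+b^2|v|^2)^{1/2}$, so that $\sigma_{q,t}=\langle V_{t-2}\rangle$. With a second ARCH lag, the fitted model can replace $V_{t-2}$ by $V_{t-2}-zU_{t-2}$ in one direction of the $Q$-block.

Choose $z$ to cancel $V_t$ at the time when $|U_t|/\langle V_t\rangle$ is largest. The other observations hardly notice the change, but one conditional variance collapses. This resembles the degeneracy of normal mixture likelihoods [14], although here the fitted covariances stay above $\epsilon_0I$. The gain is large because the correlations in (2) force $\langle V_t\rangle$ to be huge at that time.

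At order $(1,1)$ the same collapse would have to pass through an individual coordinate $i\in J$. The ratio $|U_t|/(1+|X_{i,t}|)$ peaks when $X_{i,t}$ is comparatively small, and this prevents a comparable collapse.

## 4. Conclusion

The moment condition in [20] cannot be replaced by strict stationarity and a fractional moment. In that generality every penalty of order $\log n$ or smaller fails for some process, while a multiple of $\log G_n$ always works.

The counterexample has a special structure and a tail index near zero, so it lies outside the hypotheses of [20]. We have not settled whether BIC can fail when $N=1$, or when the variance is finite.

## Appendix A. Proof of Theorem 1

Let $\theta_0$ be a true parameter, and put

$$\Lambda_n(\theta)=\ell_n(\theta)-\sum_{t\le n}\log\varphi(X_t;H_t).$$

The coefficients $\Phi_j$ of $(I-\sum_l\mathcal B_lz^l)^{-1}$ are positive maps. When $k_1\ge1$ they satisfy $\Phi_j(I)\preceq\sum_{i\ge j/k_1}(\sum_l\mathcal B_l)^i(I)$. By compactness, they decay geometrically, uniformly on $\Theta_k$. So (1) has a unique stationary solution

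$$H_t^\infty(\theta)=\Psi_0(\theta)+\sum_{j\ge1}\Psi_j(\theta)(X_{t-j}X_{t-j}'),$$

whose coefficients are continuous in $\theta$ and decay geometrically, uniformly. The first lemma follows the classical argument of [12].

**Lemma 1.** *A parameter $\theta$ is true if and only if $\Psi_j(\theta)=\Psi_j(\theta_0)$ for all $j\ge0$. Almost surely, $\Lambda_n(\theta_0)$ is bounded. If a compact set $T\subset\Theta_k$ contains no true parameter, then $\limsup n^{-1}\max_T\Lambda_n<0$ almost surely.*

*Proof.* Suppose $H_t^\infty(\theta)=H_t$, and let $j\ge1$ be the first lag at which the coefficients differ. Then a nonzero quadratic form in $X_{t-j}$ is $\mathcal F_{t-j-1}$-measurable. This is impossible, since $X_{t-j}$ has a conditional density. Hence all lag coefficients agree, and so do the intercepts.

Next, $\sup_\theta\|H_t(\theta)-H_t^\infty(\theta)\|\le\Xi\rho^t$ for some $\rho<1$ and some finite random $\Xi$. Both matrices dominate $\epsilon_0I$, and $\log^+|X_t|=o(t)$. Using $H_t^\infty(\theta)$ in place of $H_t(\theta)$ therefore changes $\ell_n$ by a bounded amount, uniformly in $\theta$. This proves the second claim.

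The stationary log-likelihood ratio of one observation is continuous in $\theta$ and at most $\frac12\log\det(H_t/\epsilon_0)+\frac12X_t'H_t^{-1}X_t$. This bound is integrable. Indeed, $|X_t|\ge\|H_t\|^{1/2}|\chi|$ for a standard normal $\chi$, so $E\log^+\|H_t\|<\infty$. The ratio has negative mean at every point of $T$. By monotone convergence, so does its supremum over a small ball around that point. A finite cover and the ergodic theorem finish the proof. ∎

Let $\lambda_1,\dots,\lambda_m$ be the eigenvalues of $H_t^{-1}H_t(\theta)$, and define

$$d_t(\theta)=\tfrac12\sum_j\log\cosh(\tfrac12\log\lambda_j),\qquad W_n(\theta)=\Lambda_n(\theta)+2\sum_{t\le n}d_t(\theta).$$

The Hellinger affinity of the two conditional laws is $e^{-d_t(\theta)}$. Hence, for any fixed $\theta$ with $C\succ0$, both $e^{\Lambda_n(\theta)}$ and $e^{W_n(\theta)/2}$ are martingales of mean one.

Write $E_t(v)=(v'H_t(\theta)v)^{1/2}$.

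**Lemma 2.** *Let $\theta,\tilde\theta$ be two parameters and $\varepsilon\le1/(10n)$. Suppose that for all $t\le n$ and all $v$, we have $|v'(\tilde C-C)v|\le\varepsilon E_t(v)^2$ and*

$$\sum_{l,s}\big(v'(\tilde A_{ls}-A_{ls})X_{t-l}\big)^2+\sum_{l,s}E_{t-l}\big((\tilde B_{ls}-B_{ls})'v\big)^2\le\varepsilon^2E_t(v)^2,$$

*where terms with $t-l\le0$ are omitted. Then $\Lambda_n$ and $W_n$ differ at the two parameters by at most a constant, depending only on $m$, times $n\varepsilon\sum_{t\le n}(1+X_t'H_t(\theta)^{-1}X_t)$.*

*Proof.* Evaluate the right side of (1) with coefficients $\tilde\theta$ and past covariances $H_{t-l}(\theta)$. By the Cauchy–Schwarz inequality, the result lies between $(1-4\varepsilon)H_t(\theta)$ and $(1+4\varepsilon)H_t(\theta)$. Positivity of the maps and induction give

$$(1-4\varepsilon)^tH_t(\theta)\preceq H_t(\tilde\theta)\preceq(1+4\varepsilon)^tH_t(\theta).$$

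Each $\log\lambda_j$ thus moves by $O(n\varepsilon)$, and each quadratic term changes by a factor $1+O(n\varepsilon)$. ∎

**Lemma 3.** *Almost surely, $\max_{\Theta_k}W_n\le8\gamma(k)\log G_n+O(1)$.*

*Proof.* For $G=2^j$, take a $G^{-3}$-net of $\Theta_k$ with $O(G^{3\gamma(k)})$ points. By Ville's maximal inequality, the event

$$\sup_nW_n(\tilde\theta)>(6\gamma(k)+2)\log G\quad\text{for some point }\tilde\theta\text{ of the net}$$

has probability $O(1/G)$. So it occurs for only finitely many $j$.

Given $n$, choose $G$ with $G_n\le G<2G_n$. We have $\epsilon_0I\preceq H_t(\theta)\preceq O(G)I$ for $t\le n$. Lemma 2 applies to $\theta$ and its nearest net point with $\varepsilon=O(G^{-5/2})$. The resulting error is $O(G^{-1/2})$. ∎

Since $\Lambda_n\le W_n$ and $\Lambda_n(\theta_0)$ is bounded, Lemma 3 gives the bound in Theorem 1. That bound excludes the orders $k>r$. Lemma 1 and $c_n=o(n)$ exclude the orders $k\not\ge r$. ∎

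## Appendix B. Proof of Theorem 2

Throughout, $\mu$ is small, $L=\log n$, and "whp" means with probability tending to one as $n\to\infty$. We use two kinds of constants.

- Bounds written $O(\cdot)$ and constants $c>0$ depend only on $N$ and $\epsilon_0$. **They do not depend on $\mu$.**
- Exponents $\kappa$ and the constants hidden in $\lesssim$ and $\asymp$ may depend on $\mu$, but not on $n$, $t$, $x$ or $\theta$.

With $D_t=\operatorname{diag}(\sigma_{i,t})$, we have $H_t\asymp D_t^2$, because $\mathsf P\succ0$.

The $S$-block is a Gaussian BEKK-ARCH(1) chain with negative Lyapunov exponent, so it is geometrically ergodic [18, Theorem 2.1]. Coordinate 7 is a Gaussian GARCH(1,1) process with finite variance, and its chain is also geometrically ergodic [4]. Stationary geometrically ergodic chains are geometrically $\beta$-mixing [17]. These two chains and $(\xi_{q,t})_{q\in Q}$ are independent, and $(X_t,H_t)$ is a function of finitely many of their lags. Hence $(X_t,H_t)$ is geometrically $\beta$-mixing.

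Sample at times $\lceil L^2\rceil$ apart and couple with independent copies. This gives the following fact.

**(M)** Let an event depend on $(X_u,H_u)_{t-3\le u\le t}$ and have probability $\pi_n$, with $n\pi_n/L^2\to\infty$. Then whp it occurs at $\gtrsim n\pi_n/L^2$ of the times $4\le t\le n-2$.

### B.1. Tail exponents

We use exponential tilting, as in the theory of stochastic recurrences [9]. For $u\in\mathbb R^S$ near zero, put

$$\lambda(u)=\log E\prod_{i\in S}|h_{i,t}|^{u_i}=-\mu\,\tau'u+\tfrac12u'\Gamma u+O(|u|^3),$$

where $\tau=(1,0.01,\dots,0.01)'$. The matrix $\Gamma$ is the covariance matrix of $(\log|\zeta_{i,t}|)_{i\in S}$. It is positive definite, since that vector has a density.

The series for these covariances given in [11] sums to $\Gamma_{ij}=\frac12\arcsin^2\mathsf P_{ij}$. To four decimals,

$$\Gamma_{ii}=1.2337,\qquad\Gamma_{0i}=1.0214,\qquad\Gamma_{ij}=0.9398\qquad(i\ne j\text{ in }J).$$

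Let $Z=\frac14\sum_{i\in J}\log|h_{i,t}|$ and $Y=\log|h_{0,t}|-Z$. To the same accuracy, $\operatorname{Var}Y=0.2042$ and $\operatorname{Cov}(Y,Z)=0.0081$. We shall need two consequences:

$$\Gamma_{ij}<0.9\,\Gamma_{ii}\quad(i\ne j),\qquad 1.98\operatorname{Cov}(Y,Z)>0.01\operatorname{Var}Y.\tag{3}$$

The convex set $\{\lambda\le0\}$ is compact and lies in a ball of radius $O(\mu)$. For $j\in S$ and $I\subset S\setminus\{j\}$, define

$$\alpha(j,I)=\max\Big\{u_j:\ \lambda(u)\le0,\ \ u_i\le0\ (i\in I),\ \ u_i=0\ (i\notin I\cup\{j\}),\ \ \textstyle\sum_iu_i\ge0\Big\}.$$

Let $\alpha_-$ and $\alpha_+$ be the least and greatest of these numbers. Since $\alpha(j,\emptyset)=2\mu\tau_j/\Gamma_{jj}+O(\mu^2)$, we have $c\mu\le\alpha_-\le\alpha_+=O(\mu)$.

Put $\Pi_{i,l}=h_{i,t}\cdots h_{i,t-l+1}$ and $\Sigma_{i,t}^2=\sum_{l\ge0}\Pi_{i,l}^2$. Then $\Sigma_{i,t}^2=1+h_{i,t}^2\Sigma_{i,t-1}^2$. Given the $h$'s, the variables $X_{i,t}/\Sigma_{i,t}$, $i\in S$, are independent and standard normal.

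**Lemma 4.**

*(i) Suppose $\lambda(u)\le0$, $u_j>0$ and $u_i\le0$ for $i\ne j$. Then $P(\prod_i\Sigma_{i,t}^{u_i}>x)\lesssim x^{-1}\log x$ for $x\ge3$. The same holds with $|X_{i,t}|$ in place of $\Sigma_{i,t}$.*

*(ii) As $x\to\infty$, $P(\Sigma_{j,t}>x\max\{1,\Sigma_{i,t}:i\in I\})\ge x^{-\alpha(j,I)-o(1)}$.*

*(iii) For $i\ne j$, whp $\Sigma_{j,t}\le n^{1+1/\alpha(j,\{i\})}\Sigma_{i,t}^{0.9}$ and $\Sigma_{j,t}\le n^{1+1/\alpha(j,\emptyset)}$ for all $|t|\le n$.*

*Proof.* (i) Let $\frac12\le w<1$. Use $\Sigma_{j,t}^{wu_j}\le\sum_l|\Pi_{j,l}|^{wu_j}$ and $\Sigma_{i,t}\ge|\Pi_{i,l}|$ to get

$$E\prod_i\Sigma_{i,t}^{wu_i}\le\sum_{l\ge0}e^{l\lambda(wu)}\lesssim\frac1{1-w}.$$

The last step follows from convexity and $\lambda(u/2)<0$. Apply Markov's inequality with $w=1-1/(2\log x)$. Passing to $|X_{i,t}|$ multiplies the expectation by a bounded Gaussian moment.

(ii) Let $u$ be a maximizer. Small positive multiples of $e_j$ are feasible and have $\lambda<0$, so the Karush–Kuhn–Tucker conditions apply. They give $\lambda(u)=0$ and numbers $\Delta>0$, $\omega\ge0$ such that

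$$\partial_j\lambda(u)=\omega+\Delta,\qquad\partial_i\lambda(u)\le\omega\ \ (i\in I),\qquad\omega\sum_iu_i=0,$$

with $\partial_i\lambda(u)=\omega$ whenever $u_i<0$. In particular $u'\nabla\lambda(u)=u_j\Delta$.

Tilt each of the last $T$ multiplier vectors by $\prod_i|h_i|^{u_i}$. By the law of large numbers, with tilted probability tending to one,

$$|\Pi_{j,T}|\ge e^{(\omega+\Delta)T-o(T)},\qquad\max_{i\in I,\ l\le T}|\Pi_{i,l}|\le e^{\omega T+o(T)},$$

and the likelihood ratio is at most $e^{u_j\Delta T+o(T)}$. Now $\Sigma_{i,t}^2=\sum_{l<T}\Pi_{i,l}^2+\Pi_{i,T}^2\Sigma_{i,t-T}^2$, and the law of $\Sigma_{i,t-T}$ is unchanged. So the ratio in (ii) exceeds $e^{\Delta T-o(T)}$ with probability at least $e^{-u_j\Delta T-o(T)}$.

(iii) Take $I=\{i\}$. If the maximizer has $u_i<0$, then

$$0\le\partial_i\lambda(u)=-\mu\tau_i+\Gamma_{ij}u_j-\Gamma_{ii}|u_i|+O(\mu^2).$$

By (3), $|u_i|\le0.9u_j$ in all cases. As $\Sigma_{i,t}\ge1$, part (i) and a union bound give the first claim. The second is the case $I=\emptyset$. ∎

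Part (i) shows that $E|X_t|^{\alpha_-/2}$ and all $E\sigma_{i,t}^{\alpha_-/2}$ are finite.

Let $R_t=|U_t|/\langle V_t\rangle$. For small $\beta\ge0$, let $\nu_\beta$ be the positive root of $Ee^{\nu(Y-\beta Z)}=1$, and put $\nu=\nu_0$. As $\mu\to0$,

$$\frac{\mu}{\nu_\beta}\to\frac{\operatorname{Var}(Y-\beta Z)}{2(0.99-0.01\beta)} .$$

By (3), the limit has negative derivative at $\beta=0$. We may therefore fix $\beta>0$, independent of $\mu$, such that

$$1/\nu-1/\nu_\beta\ge c/\mu.\tag{4}$$

**Lemma 5.** *For each large $x$ there is a nonrandom $T$ such that*

$$P(R_{t+T}\ge xR_t\mid\mathcal F_t)\ge x^{-\nu}(\log x)^{-\kappa}.\tag{5}$$

*Moreover, for large $x$,*

$$x^{-\nu}(\log x)^{-\kappa}\lesssim P(R_t>x)\lesssim x^{-\nu}\log x,\qquad P(R_t\langle V_t\rangle^{-\beta}>x)\lesssim x^{-\nu_\beta}\log x .$$

*Proof.* The upper bounds follow from Lemma 4(i), since $\langle V_t\rangle\ge\prod_{i\in J}|X_{i,t}|^{1/4}$. The lower bound follows from (5) and $P(R_t>1)>0$.

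To prove (5), tilt the next $T$ multiplier vectors by $e^{\nu Y}$. The tilted mean $\Delta$ of $Y$ is positive. For $i\in J$, the tilted mean of $\log|h_i|$ is

$$\omega=-0.01\mu+\nu\operatorname{Cov}(Y,Z)+O(\mu^2),$$

which is positive by (3).

Consider the event that each of the five sums $\sum_{l\le T}\log|h_{i,t+l}|$ is within $1$ of its tilted mean, and that for $i\in J$ all partial sums exceed $-\kappa\log T$. The first condition has tilted probability $\asymp T^{-5/2}$, by the local limit theorem for nonlattice laws with finite covariance [22]. The second fails with probability at most $T^{-3}$ for large $\kappa$, by the exponential maximal inequality for a random walk with positive drift. So the event has original probability $\gtrsim T^{-5/2}e^{-\nu\Delta T}$.

Given such multipliers, $X_{i,t+T}$ equals their product times $X_{i,t}$, plus a centred normal variable. These normal variables are independent. For $i\in J$ their standard deviations are $\lesssim T^{\kappa+1}e^{\omega T}$. Hence, with conditional probability $\gtrsim1$,

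$$|U_{t+T}|\gtrsim e^{(\omega+\Delta)T}|U_t|,\qquad\langle V_{t+T}\rangle\lesssim T^{\kappa+1}e^{\omega T}\langle V_t\rangle .$$

Choosing $T$ with $e^{\Delta T}T^{-\kappa-1}$ comparable to a large multiple of $x$ proves (5), after enlarging $\kappa$. ∎

### B.2. The gain at order (1,2)

Let $R^*=\max_{1\le t\le n-2}R_t$, attained at $t^*$.

**Lemma 6.** *Whp the following hold, where $t$ ranges over $1,\dots,n-2$.*

*(i) $n^{1/\nu}L^{-\kappa}\le R^*\le n^{1/\nu}L^\kappa$ and $\log\langle V_{t^*}\rangle\ge(c/\mu)L$.*

*(ii) $\sum_t(R_t/R^*)^{1/2}\le(\log L)^2$.*

*(iii) $R_t\le(1-L^{-1/4})R^*$ for all $t\ne t^*$.*

*Proof.* (i) The bounds on $R^*$ follow from Lemma 5, (M) and a union bound. Likewise $R^*\langle V_{t^*}\rangle^{-\beta}\le n^{1/\nu_\beta}L^\kappa$ whp. Now use (4).

(ii) Since $\nu<1/4$, (5) provides fixed $x_0>1$ and $T$ with $P(R_{t+T}\ge x_0R_t\mid\mathcal F_t)\ge2x_0^{-1/2}$. For a level $x$, put

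$$f_t=\min(R_t/x,x_0)^{1/2},\qquad \tau_x=\min\{t\ge1:R_t>x\}\wedge n .$$

On $\{t<\tau_x\}$ we have $E(f_{t+T}\mid\mathcal F_t)\ge2f_t$. Therefore

$$2E\sum_{t<\tau_x}f_t\le E\sum_{t<\tau_x}f_{t+T}\le E\sum_{t<\tau_x}f_t+Tx_0^{1/2},$$

and so

$$E\sum_{t<\tau_x}(R_t/x)^{1/2}\lesssim1.\tag{6}$$

There are $\lesssim\log L$ powers of two in $[\frac12n^{1/\nu}L^{-\kappa},2n^{1/\nu}L^\kappa]$. Sum (6) over these levels and apply Markov's inequality. Taking the level with $x/2<R^*\le x$ gives (ii).

(iii) Put $\varepsilon=L^{-1/4}$ and $\bar R_t=\max_{1\le u\le t}R_u$. If (iii) fails, the later of the two largest values occurs at a time $t$ with

$$1-\varepsilon\le R_t/\bar R_{t-1}\le(1-\varepsilon)^{-1}.\tag{7}$$

On the event in (i), we also have $x/2<\bar R_{t-1}\le x$ for one of the levels above.

The conditional density of $(X_{i,t}/\sigma_{i,t})_{i\in S}$ is at most a constant times a fixed isotropic normal density. Integrate first over coordinate $0$. A normal variable has modulus in $[(1-\varepsilon)y,y/(1-\varepsilon)]$ with probability $\lesssim\varepsilon y^{-1/2}$. Here $y=\bar R_{t-1}\langle V_t\rangle/\sigma_{0,t}$. Integrating $\langle V_t\rangle^{-1/2}$ over the other coordinates gives $\lesssim\langle V_{t-1}\rangle^{-1/2}$. Thus (7) has conditional probability $\lesssim\varepsilon((1+R_{t-1})/x)^{1/2}$.

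By (6), the sum over times and levels is $\lesssim\varepsilon\log L\,(1+n^{1-1/(2\nu)}L^\kappa)$, which tends to zero. ∎

**Lemma 7.** *Whp, $\max_{\Theta_{(1,2)}}\Lambda_n\ge(c/\mu)L$.*

*Proof.* Let $z=V_{t^*}/U_{t^*}$, so that $|z|\le1$ whp. Let $f,g$ be an orthonormal basis of the $Q$-plane, with $f$ parallel to the $Q$-part of $X_{t^*+2}$. Define a parameter as follows.

- Keep the true $\mathcal A_1$, and keep only the term $\frac12e_7e_7'$ of $\mathcal B_1$.
- Replace the $Q$-block of $C$ by $5I$.
- Take for $A_{2s}$ the eight matrices $bfe_i'$ and $bg(e_i-z_ie_0)'$, $i\in J$.

This parameter belongs to $\Theta_{(1,2)}$.

Initial values contribute a term to $\Lambda_n$ that is bounded in probability. Apart from them, only the variance in the direction $g$ has changed. At time $t+2$ its square root is multiplied by $y_t=\langle V_t-zU_t\rangle/\langle V_t\rangle$. The corresponding term of $\Lambda_n$ is

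$$-\log y_t-\tfrac12(y_t^{-2}-1)(g'\xi_{Q,t+2})^2 .$$

At $t=t^*$ the second term vanishes and the first equals $\log(\langle V_{t^*}\rangle/\sqrt5)$.

For $t\ne t^*$, the triangle inequality and Lemma 6(iii) give

$$|y_t-1|\le b|z||U_t|/\langle V_t\rangle\le R_t/R^*\le1-L^{-1/4}.$$

The term is then $\lesssim L^{1/2}(R_t/R^*)(1+|\xi_{Q,t+2}|^2)$ in modulus. The $\xi_{Q,t}$ are independent of the $S$-block. By Lemma 6(ii) and Markov's inequality, these terms sum to $o(L)$ in probability. Lemma 6(i) completes the proof. ∎

### B.3. The gain at order (1,1)

Write $A_s=A_{1s}$, $B_s=B_{1s}$ and $\hat\Theta_n=\{\theta\in\Theta_{(1,1)}:\Lambda_n(\theta)\ge0\}$. All statements below are uniform in $\theta\in\hat\Theta_n$. For a vector $v$, let $v_S$ and $v_Q$ be its coordinate projections.

By Lemma 3, whp each $\theta\in\hat\Theta_n$ has $\sum_td_t(\theta)\lesssim L$. Hence

$$\tfrac12H_t\preceq H_t(\theta)\preceq2H_t\quad\text{at all but }\lesssim L\text{ times }t\le n.\tag{8}$$

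By Lemma 1, every true parameter in $\Theta_{(1,1)}$ has the same maps $\mathcal A_1$ and $\mathcal B_1\mathcal A_1$ as (2). So its matrices $A_s$ are diagonal, with $\sum_sA_{s,ii}A_{s,jj}=a_ia_j\mathsf P_{ij}$ for $i,j\in S$. It also satisfies $\mathcal B_1(e_ie_i')=e_5e_5'+e_6e_6'$ for $i\in J$. Again by Lemma 1, $\hat\Theta_n$ eventually lies in any neighbourhood of the set of true parameters. Thus whp, for all $v$,

$$\sum_s\Big(\sum_{i\in S}v_iA_{s,ii}\Big)^2\gtrsim|v_S|^2,\qquad\sum_s(v_Q'B_se_i)^2\gtrsim|v_Q|^2\quad(i\in J).\tag{9}$$

Attach to each entry $(i,j)$ a *regressor* $y_t$. It is $|X_{j,t-1}|$ for an entry of $A_s$, and $\sigma_{j,t-1}$ for an entry of $B_s$.

**Lemma 8.** *Suppose the regressor of an entry $(i,j)$ satisfies $P(y_t\ge x_n\sigma_{i,t})\ge n^{-1+\varepsilon}$ for some $\varepsilon>0$. Then whp the entry has modulus $\lesssim1/x_n$ on $\hat\Theta_n$.*

*Proof.* Changing the sign of one whole coordinate preserves the law of $X$ and all the $\sigma_{i,t}$. By (M), whp the event occurs together with each sign pattern of $X_{t-1}$ at more than $n^{\varepsilon/2}$ times.

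Given $\theta$ and $s$, choose such a time at which (8) holds for both $t-1$ and $t$, and at which the signs of $X_{t-1}$ match those of row $i$ of $A_s$. For an entry of $A_s$ or of $B_s$, respectively,

$$|A_{s,ij}X_{j,t-1}|\le|e_i'A_sX_{t-1}|\le E_t(e_i),\qquad|B_{s,ij}|\sigma_{j,t-1}\lesssim E_{t-1}(B_s'e_i)\le E_t(e_i).$$

Finally $E_t(e_i)\le\sqrt2\,\sigma_{i,t}$. ∎

Call *principal* the entries $A_{s,ii}$ with $i\in S$, and the entries $A_{s,qj},B_{s,qj}$ with $q\in Q$, $j\in S$. Put $\delta=\alpha_+/4$.

**Lemma 9.** *For each entry $(i,j)$ there is a nonrandom $w=w(n)>0$ such that whp the entry is bounded by $w$ on $\hat\Theta_n$ and, for $2\le t\le n$,*

$$wy_t\lesssim\begin{cases}n^\delta\sigma_{i,t}&\text{if the entry is principal},\\ n^{-3\delta}\sigma_{i,t}+n^{O(1)}&\text{otherwise.}\end{cases}$$

*Proof.* Whp $|X_{j,t}|\le L\sigma_{j,t}$ for all $j$ and all $t\le n$ under consideration. We treat the entries in five groups.

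*(a) Principal entries.* For $A_{s,ii}$, and for the entries $(q,j)$ with $j\in J$, take $w=1/\epsilon_0$. This suffices because $|X_{i,t-1}|\le\sigma_{i,t}$ and $\sigma_{j,t-1}\le\sigma_{q,t}$.

For the entries $(q,0)$, note that $R_{t-2}\le\sigma_{0,t-1}/\sigma_{q,t}\le1+2R_{t-2}$. Also $|X_{0,t-1}|\ge\sigma_{0,t-1}$ with a fixed positive conditional probability. Lemmas 5 and 8 give $w\asymp n^{-1/\nu+\delta/2}$, and the upper tail bound in Lemma 5 gives the claim.

*(b) Column 7.* Take $w=1/\epsilon_0$. Finite variance implies that whp $y_t\le n$ for all $t\le n$.

*(c) Row $i\in S\cup\{7\}$, column $j\in S\setminus\{i\}$.* Abbreviate $\Sigma_l=\Sigma_{l,t-3}$ for $l\in S$. Put $\Sigma_7=1$, and $\Sigma_q=\max_{l\in J}\Sigma_l$ for $q\in Q$.

Whp all the variables $|h_{l,u}|$ and $|X_{l,u}|/\Sigma_{l,u}$ with $|u|\le n$ lie in $[n^{-2},n]$. Consequently, for columns $j\in S\cup Q$ and rows $i\in S\cup\{7\}$,

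$$y_t\le n^{O(1)}\Sigma_j,\qquad\Sigma_i\le n^{O(1)}\sigma_{i,t}.\tag{10}$$

For the opposite direction, consider the event on which:

- $1\le|X_{l,t-3}|/\Sigma_l\le2$ for $l\in S$;
- $1\le|h_{l,u}|\le2$ and $|\xi_{l,u}|\le0.1$ for $l\in S$ and $u=t-2,t-1$;
- $|\xi_{q,t-1}|\ge1$ for $q\in Q$, and $\sigma_{7,t}\le3$.

This event has a fixed positive probability and is independent of $(\Sigma_l)$. On it, $y_t\gtrsim\Sigma_j$ and $\sigma_{i,t}\lesssim\Sigma_i$ for the same rows and columns.

Let $\alpha_{ij}=\alpha(j,\{i\})$ for $i\in S$, and $\alpha_{7j}=\alpha(j,\emptyset)$. Lemmas 4(ii) and 8, with $x_n=n^{1/\alpha_{ij}-1}$, allow us to take $w=w_{ij}:=n^{2-1/\alpha_{ij}}$. Lemma 4(iii) gives $w_{ij}\Sigma_j\le n^3\Sigma_i^{0.9}$. By (10),

$$wy_t\le n^{O(1)}\sigma_{i,t}^{0.9}\le n^{-1}\sigma_{i,t}+n^{O(1)}.$$

*(d) Row $i\in S\cup\{7\}$, column $q\in Q$.* Since $\Sigma_q\ge\Sigma_l$ for each $l\in J$, the argument in (c) allows $w=\min_{l\in J\setminus\{i\}}w_{il}$. Then

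$$w\Sigma_q\le n^3\Sigma_i^{0.9}+n^{2-1/\alpha_+}\Sigma_i .$$

Apply (10). The last term contributes at most $n^{-1}\sigma_{i,t}$, because $1/\alpha_+\to\infty$ as $\mu\to0$.

*(e) The entries $B_{s,ii}$ with $i\in S$, and all entries with row and column in $Q$.* Fix $i\in S$. By Lemma 4(ii) and conditional normality,

$$\sigma_{i,u}\gtrsim x\max\{1,\sigma_{l,u}:l\in J\setminus\{i\}\}$$

with probability at least $x^{-\alpha_+-o(1)}$. Given this, with conditional probability $\gtrsim1/x$ we have $|X_{i,u}|\le\sigma_{i,u}/x$ and $|X_{l,u}|\le\sigma_{l,u}$ for $l\in J\setminus\{i\}$.

On this event $\sigma_{i,u}\gtrsim x\sigma_{i,u+1}$. If $i\in J$, then also $\sigma_{q,u+1}\gtrsim x\sigma_{q,u+2}$, and we may further require $|\xi_{q,u+1}|\ge1$. For $x=n^{1-\alpha_+}$ the total probability is at least $n^{-1+\alpha_+^2-o(1)}$. Lemma 8 gives $w\asymp n^{\alpha_+-1}$.

Now let $(i,j)$ be any entry of this group. We claim that

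$$P(\sigma_{j,t-1}>x\sigma_{i,t}\mid\sigma_{j,t-1})\lesssim1/x .$$

For $i=j\in S$ this follows from $\sigma_{i,t}\ge|X_{i,t-1}|$. For $i,j\in Q$ it follows from $\sigma_{i,t}\ge|X_{l,t-2}|$, where $l\in J$ maximizes $\sigma_{l,t-2}$, so that $\sigma_{l,t-2}\ge\sigma_{j,t-1}/3$.

Since $E\sigma_{j,t}^{\alpha_-/2}<\infty$, it follows that

$$P\big(\sigma_{j,t-1}>n^{6\alpha_+/\alpha_-},\ \sigma_{j,t-1}>n^{1-2\alpha_+}\sigma_{i,t}\big)\lesssim n^{-1-\alpha_+}.$$

Recall that $\alpha_+/\alpha_-=O(1)$. A union bound shows that whp $wy_t\lesssim Ln^{-\alpha_+}\sigma_{i,t}+n^{O(1)}$ for all $t$. As $\alpha_+=4\delta$, this is the required bound. ∎

Write $\|v\|_t=|D_tv|$. The next lemma rules out a collapse of the size seen in Lemma 7.

**Lemma 10.** *Whp, for all $\theta\in\hat\Theta_n$, $1\le t\le n$ and $v$,*

$$n^{-O(1)}\|v\|_t\le E_t(v)\le n^{O(1)}\|v\|_t .$$

*Proof.* Let $\bar A_s$ and $\bar B_s$ retain only the principal entries. For $t\ge2$, Lemma 9 gives

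$$|v'(A_s-\bar A_s)X_{t-1}|+\|(B_s-\bar B_s)'v\|_{t-1}\lesssim n^{-3\delta}\|v\|_t+n^{O(1)}|v|,\tag{11}$$

$$|v_Q'\bar A_sX_{t-1}|+\|\bar B_s'v\|_{t-1}\lesssim n^\delta\|v_Q\|_t .\tag{12}$$

From (9) and the definition of the $\sigma_{i,t}$,

$$\|v_S\|_t\lesssim|v|+\max_s|v_S'\bar A_sX_{t-1}|,\qquad\|v_Q\|_t\lesssim\max_s\|\bar B_s'v\|_{t-1}.\tag{13}$$

The recursion reads

$$E_t(v)^2=v'Cv+\sum_s(v'A_sX_{t-1})^2+\sum_sE_{t-1}(B_s'v)^2,\tag{14}$$

and in particular $|v|\lesssim E_t(v)$.

*Lower bound.* Whp $\sigma_{7,t}\le n$ for all $t\le n$. Combine (11), (12), (14) and the first part of (13), and absorb the term $n^{-3\delta}\|v\|_t$. This gives

$$\|v\|_t\lesssim n^{O(1)}E_t(v)+n^\delta\|v_Q\|_t\qquad(t\ge2).\tag{15}$$

Let $t\ge3$ and $v^s=B_s'v$, so that $E_{t-1}(v^s)\le E_t(v)$. The columns of $\bar B_s$ indexed by $Q$ vanish. Hence (11) yields

$$\|v^s_Q\|_{t-1}\lesssim n^{-3\delta}\|v\|_t+n^{O(1)}|v| .\tag{16}$$

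Apply (15) to $v^s$ at time $t-1$:

$$\|v^s\|_{t-1}\lesssim n^{O(1)}E_t(v)+n^{-2\delta}\|v\|_t .$$

By (11) and the second part of (13), $\|v_Q\|_t$ obeys the same bound. Substituting in (15),

$$\|v\|_t\lesssim n^{O(1)}E_t(v)+n^{-\delta}\|v\|_t,$$

and the last term can be absorbed. For $t=1,2$, simply use $\|D_t\|\le n$, which holds whp.

*Upper bound.* Put $\|v\|_t^*=\|v\|_t+n^{3\delta/2}\|v_Q\|_t$. By (11), (12) and (16),

$$\|B_s'v\|_{t-1}^*\lesssim n^{-\delta/2}\|v\|_t^*+n^{O(1)}|v| .$$

For $j<t$, let $m_j$ be the sum of $(\|B_{s_j}'\cdots B_{s_1}'v\|^*_{t-j})^2$ over all $s_1,\dots,s_j$. For large $n$,

$$m_{j+1}\le\tfrac12m_j+n^{O(1)}\,v'\mathcal B_1^j(I)v .$$

The maps $\mathcal B_1^j$ are uniformly bounded on $\Theta_{(1,1)}$, so $m_j\le n^{O(1)}\|v\|_t^2$ for all $j<t$. The first two terms of (14) are at most $n^{O(1)}\|v\|_t^2$. Iterating (14) therefore gives $E_t(v)^2\le n^{O(1)}\sum_{j<t}m_j$, which proves the upper bound. ∎

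**Lemma 11.** *Whp, $\max_{\Theta_{(1,1)}}\Lambda_n\le O(1)\,L$.*

*Proof.* Form a nonrandom grid of parameters. Each entry of $A_s$ and $B_s$ is a multiple of $wn^{-M}$ in $[-w,w]$, with $w$ from Lemma 9. The entries of $C$ are multiples of $n^{-M}$ bounded by $1/\epsilon_0$, and $C\succeq\frac12\epsilon_0I$.

Round $\theta\in\hat\Theta_n$ towards zero to a grid point $\tilde\theta$. By Lemmas 9 and 10, Lemma 2 applies with $\varepsilon=n^{O(1)-M}$. Lemma 10 also gives $X_t'H_t(\theta)^{-1}X_t\le n^{O(1)}$. So for some $M=O(1)$, whp $|\Lambda_n(\theta)-\Lambda_n(\tilde\theta)|\le1$ for every $\theta\in\hat\Theta_n$.

The grid has $n^{O(1)}$ points, and $P(\Lambda_n(\tilde\theta)>x)\le e^{-x}$ at each of them. A union bound gives the claim on $\hat\Theta_n$. Outside $\hat\Theta_n$, $\Lambda_n$ is negative. ∎

Lemmas 7 and 11 give, whp,

$$\hat\ell_n(1,2)-\hat\ell_n(1,1)\ge\big(c/\mu-O(1)\big)\log n .$$

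Take $\mu$ to be a fixed multiple of $p$, large enough that $\alpha_-/2\ge p$. Then $E|X_t|^p<\infty$. For small $p$ the right side is at least $(c/p)\log n$, after changing $c$. This proves Theorem 2. ∎
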